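\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DLPI}{\ensuremath{\mathrm{DLP}^{<}}}
\newcommand{\gp}{\mathcal{P}}
\newcommand{\naf}{\mathtt{not}\;}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\ground}{\mathit{ground}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\low}{\mathit{low}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\thr}{\mathit{thr}}

\title{Translating Disjunctive Logic Programs with Inheritance\\ without Auxiliary Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buccafurri, Faber and Leone translate their inheritance language \DLPI{} into plain disjunctive logic programming by means of auxiliary predicates. We give a translation that preserves the answer sets exactly and uses no new symbol. Its size is at most quadratic for ground programs, and polynomial for programs of bounded arity.

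We then study ground programs of size $N$ under \emph{causal} overriding, a variant in which the overriding rule must have a true body. Here $\lceil\log_2(N+1)\rceil$ auxiliary atoms, all true in every answer set, suffice for a translation of size $O(N^2\log N)$. For head-cycle-free programs, size $N^{O(\log N)}$ is achieved without auxiliary atoms.

For causal overriding we also prove an unconditional lower bound. There are programs with two objects such that every plain disjunctive program with the same answer sets has $2^{\Omega(N^{1/8})}$ rules. Among translations whose auxiliary atoms are true in every answer set, $\Theta(\log N)$ such atoms are necessary and sufficient for polynomial size.
\end{abstract}

\section{Introduction}

The language \DLPI{} of Buccafurri, Faber and Leone \cite{BFL} arranges the rules of a disjunctive logic program in a hierarchy of objects, and lets specific rules override general ones. The central result on this language is a translation into plain disjunctive programs under the Answer Set Semantics \cite{GL}. The translation introduces a copy of every predicate, together with predicates for the hierarchy and for overriding. Theorem~4 of \cite{BFL} asserts that the original answer sets are recovered when these predicates are erased, and Section~6.1 of that paper remarks that the translation needs the extra predicates.

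It is natural to ask how much new vocabulary inheritance really requires. Simple exceptions require none: as in \cite{KS}, the default that birds fly becomes
\[
\mathit{fly}(X)\leftarrow \mathit{bird}(X),\ \naf\neg\mathit{fly}(X).
\]
This paper shows that the general answer depends on one detail of the semantics. In the definition of \cite{BFL}, a rule may override another one even if its own body is false. Under the causal rejection principle for program updates \cite{EFST}, its body must be true. We treat both notions, and call the second one \emph{causal overriding}.

Our results are as follows, where $N$ is the size of the input program.
\begin{itemize}
\item For \DLPI{} as defined in \cite{BFL}, we translate every program into a plain program with the same answer sets and no new symbols. The size is $O(N^2)$ for ground programs and polynomial for bounded arity. For unrestricted arity, size $O(N^2)$ is obtained with auxiliary predicates defined by facts alone (Theorem~\ref{th:exact}). This strengthens the translation theorem of \cite{BFL}. It also repairs it, since the original translation can lose answer sets (Example~\ref{ex:counter}).
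\item For ground programs under causal overriding, we give a translation of size $O(N^2\log N)$ with only $\lceil\log_2(N+1)\rceil$ auxiliary atoms, all true in every answer set (Theorem~\ref{th:log}). The translations of \cite{BFL,EFST} use at least linearly many auxiliary atoms in the worst case.
\item For ground head-cycle-free programs under causal overriding, we remove these atoms too, at size $N^{O(\log N)}$ (Theorem~\ref{th:hcf}). This covers the propositional update sequences of \cite{EFST}.
\item We prove that, for arbitrary ground programs under causal overriding, removing the auxiliary atoms can cost size $2^{\Omega(N^{1/8})}$. If the auxiliary atoms are true in every answer set, polynomial size requires $\Omega(\log N)$ of them (Theorem~\ref{th:lower}). No complexity assumption is used, and the target program may contain arbitrary disjunction, negation and recursion.
\end{itemize}

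Sections~\ref{sec:syntax} and~\ref{sec:semantics} fix the syntax and the two semantics. Section~\ref{sec:translations} presents the translations, and Section~\ref{sec:lower} proves the lower bound. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Syntax}\label{sec:syntax}

Terms are constants or variables. A \emph{literal} is an atom $a$ or its strong negation $\neg a$, and $\overline L$ denotes the literal complementary to $L$. A \emph{rule} $r$ has the form
\[
H\leftarrow B^+,\ \naf B^-,
\]
where $H=\Head(r)$, $B^+=\Body^+(r)$ and $B^-=\Body^-(r)$ are finite sets of literals. The head is read as a disjunction. The body $\Body(r)$ is the conjunction of the members of $B^+$ and of $\naf L$ for all $L\in B^-$. A rule with empty head is a \emph{constraint}.\footnote{Constraints do not hide auxiliary atoms. Since interpretations are consistent, $\leftarrow B$ can be replaced by $a\leftarrow B,\naf a$ and $\neg a\leftarrow B,\naf\neg a$, for any ground atom $a$ already available.} A \emph{plain program} is a finite set of rules.

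A \emph{\DLPI{} program} $\gp$ is a finite set of \emph{objects} with a strict partial order $<$, each object holding a finite set of rules. If $o'<o$, we say that $o'$ is \emph{below} $o$; in examples we write $o':o$. Each rule is either \emph{defeasible}, marked by a period, or \emph{strict}, marked by an exclamation mark. Constraints are strict.

We write $\ground(\gp)$ for the collection of instances of the rules of $\gp$ over the constants of $\gp$. Each instance remembers its object. The \emph{size} of a program is the total number of its objects, rules, and occurrences of literals and terms. Atoms of ground programs are treated as propositional symbols.

The \emph{dependency graph} of a ground program has an arc from each literal in $\Body^+(r)$ to each literal in $\Head(r)$, for every rule $r$. The program is \emph{head-cycle-free} \cite{BD} if no two distinct literals in the same head are reachable from each other. Disjunction-free programs have this property.

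\begin{example}\label{ex:running}
The following program is the running example of \cite{BFL}.
\[
\begin{array}{ll}
o_1 & \{\ a\vee\neg b\leftarrow c,\naf d.\qquad e\leftarrow b!\ \}\\
o_2:o_1 & \{\ b.\qquad \neg a\vee c.\qquad c\leftarrow b.\ \}
\end{array}
\]
\end{example}

\section{Semantics}\label{sec:semantics}

An \emph{interpretation} $M$ is a set of ground literals containing no complementary pair. The body of a ground rule $r$ is \emph{true} in $M$ if $\Body^+(r)\subseteq M$ and $\Body^-(r)\cap M=\emptyset$. The rule is \emph{satisfied} if its body is not true or its head meets $M$. A \emph{model} of a ground plain program $Q$ is an interpretation satisfying all its rules. The \emph{reduct} $Q^M$ consists of the rules $\Head(r)\leftarrow\Body^+(r)$ with $r\in Q$ and $\Body^-(r)\cap M=\emptyset$. An interpretation $M$ is an \emph{answer set} of $Q$ if it is a minimal model of $Q^M$. Non-ground plain programs are first instantiated over their constants.

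We shall work with a standard reformulation, in the style of unfounded sets \cite{LRS}.

\begin{definition}
Let $M$ be an interpretation and $X\subseteq M$. A ground rule $r$ \emph{refutes} the pair $(X,M)$ if
\[
\Body^+(r)\subseteq X,\qquad \Head(r)\cap X=\emptyset,\qquad \Body^-(r)\cap M=\emptyset .
\]
A program refutes the pair if one of its rules does.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $Q$ be a ground plain program and $M$ an interpretation.
\begin{enumerate}
\item[(a)] $M$ is a model of $Q$ iff $Q$ does not refute $(M,M)$. A model $M$ is an answer set iff $Q$ refutes $(X,M)$ for every $X\subsetneq M$.
\item[(b)] Whether $M$ is an answer set depends only on the set of pairs $(\Head(r),\Body^+(r))$ of the rules $r$ whose body is true in $M$.
\item[(c)] If $M$ is an answer set, then no proper subset of $M$ is a model of $Q$, and every literal of $M$ occurs in a head.
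\end{enumerate}
\end{lemma}

\begin{proof}
A rule refutes $(X,M)$ iff it contributes to $Q^M$ a rule violated by $X$. This gives (a). The body of such a rule is true in $M$, which gives (b). For (c), a rule refuting $(X,M)$ also refutes $(X,X)$. Moreover, a rule that is satisfied in $M$ and refutes $(M\setminus\{L\},M)$ has $L$ in its head.
\end{proof}

Now let $\gp$ be a \DLPI{} program and $r,r'\in\ground(\gp)$. The rule $r'$ \emph{threatens $r$ on} $L\in\Head(r)$ if $r$ is defeasible, $\overline L\in\Head(r')$, and the object of $r'$ is below that of $r$.

\begin{definition}\label{def:over}
A defeasible rule $r\in\ground(\gp)$ is \emph{overridden} in $M$ if its body is true in $M$ and, for every $L\in\Head(r)$, we have $\overline L\in M$ and some rule threatens $r$ on $L$. It is \emph{causally overridden} in $M$ if, in addition, each of these threatening rules can be chosen with a body true in $M$.

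An interpretation $M$ is an \emph{answer set} of $\gp$ if it is an answer set of the plain program formed by the ground rules not overridden in $M$. \emph{Causal answer sets} are defined in the same way from causal overriding.
\end{definition}

The answer sets so defined are those of \cite[Definitions 1--4]{BFL}. Causal answer sets generalize the update answer sets of \cite{EFST}, as shown in Section~\ref{sec:updates}.

\begin{example}
The program with objects $o_1\ \{\,a.\ \ \neg a.\,\}$ and $o_2:o_1\ \{\,\neg a\leftarrow b.\,\}$ has the answer set $\{\neg a\}$. It has no causal answer set, because $b$ cannot be derived.
\end{example}

\begin{example}\label{ex:counter}
Consider the program
\[
o_1\ \{\ a.\quad b.\quad \neg a.\quad \neg b.\ \}\qquad\qquad o_2:o_1\ \{\ \neg a\vee\neg b.\ \}
\]
In $\{\neg a,\neg b\}$ the disjunctive fact overrides both $a$ and $b$. This set is thus an answer set and a causal answer set.

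The algorithm of \cite[Section 7.1]{BFL} rewrites the disjunctive fact as $\neg a'(o_2)\vee\neg b'(o_2)$. These two literals occur in no other head, so an answer set of the output contains just one of them. The fact $a$ is blocked only if $\neg a'(o_2)$ holds, and the fact $b$ only if $\neg b'(o_2)$ holds. Hence $a$ or $b$ is derived along with its complement, and the output has no consistent answer set. Theorem~4 of \cite{BFL} therefore fails as stated, under either notion of overriding.
\end{example}

\section{Translations into Plain DLP}\label{sec:translations}

\subsection{Answer Sets without New Symbols}

Given a \DLPI{} program $\gp$, let $R(\gp)$ contain all its strict rules. Further, for each defeasible rule $r$ of an object $o$ and each $L\in\Head(r)$, let it contain
\begin{enumerate}
\item[(R1)] the rule $\Head(r)\leftarrow\Body(r),\ \naf\overline L$;
\item[(R2)] the rule $r\theta$, for each substitution $\theta$ of constants of $\gp$ for the variables of $L$ such that $\overline L\theta$ is not an instance of a head literal of an object below $o$.
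\end{enumerate}
A variant $R^+(\gp)$ avoids the instantiation. Write $L=\phi(\bar t)$, where $\phi$ is a possibly negated predicate. Replace (R2) by the rule $\Head(r)\leftarrow\Body(r),\naf\thr_{o,\phi}(\bar t)$, with a new predicate $\thr_{o,\phi}$. Add the fact $\thr_{o,\phi}(\bar s)$ whenever $\overline{\phi(\bar s)}$ is a head literal of an object below $o$. Let $\Theta$ be the set of ground instances of the added facts.

\begin{theorem}\label{th:exact}
Let $\gp$ be a \DLPI{} program of size $N$, with at most $h\ge1$ literals per head, at most $\alpha$ variables per head literal, and at most $u\ge1$ constants.
\begin{enumerate}
\item $R(\gp)$ has the same answer sets as $\gp$. It contains no new predicate or constant, and has size $O(hu^\alpha N)$.
\item The answer sets of $R^+(\gp)$ are exactly the sets $M\cup\Theta$ where $M$ is an answer set of $\gp$. Its size is $O(N^2)$.
\end{enumerate}
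Each program is computable in time polynomial in the respective size bound.
\end{theorem}

\begin{proof}
The three programs have the same constants. Let $g\in\ground(\gp)$ be defeasible. In $\ground(R(\gp))$, (R1) provides a copy of $g$ with the additional condition $\naf\overline L$ for each $L\in\Head(g)$. By (R2), $g$ itself is provided if there is a head literal on which $g$ is not threatened. Apart from these copies and the strict rules, $\ground(R(\gp))$ contains nothing.

Fix an interpretation $M$. Some copy of $g$ has a true body iff the body of $g$ is true and, for some $L\in\Head(g)$, either $\overline L\notin M$ or $g$ is not threatened on $L$. This says exactly that $g$ has a true body and is not overridden in $M$. All copies have the head and the positive body of $g$. The first equivalence now follows from Lemma~\ref{lem:basic}(b).

In $R^+(\gp)$ the new predicates occur only in the added facts and under $\mathtt{not}$. Hence the new literals in any answer set are precisely those of $\Theta$. Evaluating them according to $\Theta$ turns $\ground(R^+(\gp))$ into $\ground(R(\gp))$. This proves the second equivalence.

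A rule gives rise to at most $h(1+u^\alpha)$ rules of $R(\gp)$ and at most $2h$ rules of $R^+(\gp)$, each of at most twice its size. The added facts have total size $O(N)$ per object. The condition in (R2) is decided by matching, so the time bounds follow.
\end{proof}

For ground programs, $R$ changes neither heads nor positive bodies. It therefore preserves head-cycle-freeness. Its size is linear if the heads are of bounded size.

\begin{example}
For the program of Example~\ref{ex:running}, omitting subsumed rules, we obtain
\[
\begin{array}{l}
a\vee\neg b\leftarrow c,\naf d,\naf\neg a.\qquad a\vee\neg b\leftarrow c,\naf d,\naf b.\\
e\leftarrow b.\qquad b.\qquad \neg a\vee c.\qquad c\leftarrow b.
\end{array}
\]
Its only answer set is $\{a,b,c,e\}$.
\end{example}

\subsection{Causal Answer Sets with Logarithmically Many New Atoms}

From now on all programs are ground.

\begin{definition}
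A plain program $Q$ is a \emph{$q$-translation} of $\gp$ if there is a set $T$ of $q$ atoms not occurring in $\gp$ such that the answer sets of $Q$ are exactly the sets $M\cup T$, where $M$ is a causal answer set of $\gp$.
\end{definition}

Thus a $0$-translation is any plain program whose answer sets are the causal answer sets of $\gp$.

A \emph{test} is a finite set of rule bodies. An interpretation \emph{passes} the test if at least one of these bodies is true in it. For each defeasible rule $r$ of $\gp$ and each $L\in\Head(r)$, form the test consisting of
\begin{itemize}
\item the one-element bodies $\naf L'$ for $L'\in\Body^+(r)$, \ $L'$ for $L'\in\Body^-(r)$, \ and $\naf\overline{L'}$ for $L'\in\Head(r)$;
\item the bodies of all rules that threaten $r$ on $L$.
\end{itemize}
These are the \emph{tests of $\gp$}. If $\gp$ has size $N$, there are at most $N$ of them, each with $O(N)$ bodies of total size $O(N)$.

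\begin{lemma}\label{lem:tests}
The causal answer sets of $\gp$ are the answer sets of $R(\gp)$ that pass all tests of $\gp$.
\end{lemma}

\begin{proof}
An interpretation $M$ fails the test for $(r,L)$ iff the body of $r$ is true, $M$ contains the complement of every head literal of $r$, and no rule with a true body threatens $r$ on $L$. In that case $r$ is neither satisfied nor causally overridden, so $M$ is not a causal answer set. If $M$ passes all tests, then the rules overridden in $M$ are exactly those causally overridden in $M$, and Theorem~\ref{th:exact} applies.
\end{proof}

Put $t=\lceil\log_2(N+1)\rceil$. List the tests as $D_1,\dots,D_{2^t-1}$, padding with the test that contains just the empty body. For a linearly ordered set $F$ of $t$ elements and a nonempty $K\subseteq F$, let $D_{F,K}$ be the test whose index, written in binary, is the characteristic vector of $K$ in $F$. For fixed $F$, every test is of the form $D_{F,K}$.

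The next translation lets the minimality check run through the tests, one for each subset of the new atoms.

\begin{theorem}\label{th:log}
Every ground \DLPI{} program of size $N$ has a $\lceil\log_2(N+1)\rceil$-translation of size $O(N^2\log N)$, computable in polynomial time.
\end{theorem}

\begin{proof}
Let $T$ be an ordered set of $t$ new atoms. Add to $R(\gp)$ the constraints $\leftarrow\naf\tau$ for $\tau\in T$, and the rules
\[
K\leftarrow T\setminus K,\ C\qquad(\emptyset\ne K\subseteq T,\ \ C\in D_{T,K}).
\]
There are $O(N)$ sets $K$, each contributing size $O(Nt)$.

Every answer set of the result has the form $M\cup T$, with $M$ over the atoms of $\gp$. Such a set is a model iff $M$ is a model of $R(\gp)$, which we now assume.

Let $X\subsetneq M$. If $R(\gp)$ refutes $(X,M)$, then it refutes $(X\cup E,M\cup T)$ for all $E\subseteq T$. Otherwise no rule, old or new, refutes $(X\cup T,M\cup T)$.

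The remaining pairs are $(M\cup(T\setminus K),M\cup T)$ with $\emptyset\neq K\subseteq T$. No rule of $R(\gp)$ refutes such a pair. The new rule for $K'$ and $C$ refutes it iff $T\setminus K'\subseteq T\setminus K$, $K'\subseteq K$, and $C$ is true in $M$. So the pair is refuted iff $M$ passes $D_{T,K}$. Lemmas~\ref{lem:basic} and~\ref{lem:tests} complete the proof.
\end{proof}

\subsection{Head-Cycle-Free Programs}

To dispense with $T$, we let the first $t$ literals of the answer set itself take over its role. A rule must then be able to ensure that these literals are true without having all of them in its positive body. For head-cycle-free programs, short derivations provide this guarantee.

\begin{theorem}\label{th:hcf}
Every ground head-cycle-free \DLPI{} program of size $N$ has a $0$-translation over its own atoms of size $N^{O(\log N)}$, computable in time $N^{O(\log N)}$.
\end{theorem}

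\begin{proof}
Replace each disjunctive rule $H\leftarrow B$ of $R(\gp)$ by the rules $L\leftarrow B,\naf(H\setminus\{L\})$ for $L\in H$. On head-cycle-free programs this operation preserves the answer sets \cite{BD}. Call the result $Q$; its size is polynomial in $N$. By Lemma~\ref{lem:tests}, the family $\mathcal F$ of causal answer sets consists of the answer sets of $Q$ that pass all tests. Let $\Lambda$ be the set of literals over the atoms of $\gp$, with a fixed linear order. For nonempty $F\subseteq\Lambda$, let $\gap(F)$ be the set of literals outside $F$ that precede the last element of $F$.

\medskip\noindent\emph{Chains.}
A \emph{chain} of length $k\geq1$ is a sequence $\rho=(r_1,\dots,r_k)$ of rules of $Q$ with pairwise distinct head literals $L_1,\dots,L_k$. Put $K(\rho)=\{L_1,\dots,L_k\}$. Let $B(\rho)$ be the body whose positive and negative parts are, respectively,
\[
\bigcup_j\bigl(\Body^+(r_j)\setminus\{L_1,\dots,L_{j-1}\}\bigr)
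\qquad\text{and}\qquad \bigcup_j\Body^-(r_j).
\]
Chains have two properties.
\begin{enumerate}
\item[(i)] If $M$ is a model of $Q$ and $B(\rho)$ is true in $M$, then $K(\rho)\subseteq M$.
\item[(ii)] If $M$ is an answer set of $Q$, $X\subseteq M$ and $1\le k\le|M\setminus X|$, there is a chain $\rho$ of length $k$ such that $K(\rho)\subseteq M\setminus X$ and the rule $K(\rho)\leftarrow B(\rho)$ refutes $(X,M)$.
\end{enumerate}
For (i), induction on $j$ shows that the body of $r_j$ is true, and so $L_j\in M$. For (ii), choose $r_j$ successively as a rule refuting $(X\cup\{L_1,\dots,L_{j-1}\},M)$. Its body is true in the model $M$, so it has a head literal $L_j$, which lies in $M\setminus(X\cup\{L_1,\dots,L_{j-1}\})$.

\medskip\noindent\emph{The translation.}
Let $Q'$ consist of the following rules.
\begin{enumerate}
\item[(Q1)] For each $r\in Q$, the constraint $\leftarrow\Body(r),\naf\Head(r)$.
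\item[(Q2)] For each $W\subseteq\Lambda$ with $|W|<t$: if $W\in\mathcal F$, the rules $L\leftarrow\naf(\Lambda\setminus W)$ for $L\in W$; otherwise, the constraint $\leftarrow W,\naf(\Lambda\setminus W)$.
\item[(Q3)] For each chain $\rho$ of length $t+1$, the rule $K(\rho)\leftarrow B(\rho)$.
\item[(Q4)] For each chain $\rho$ of length at most $t$, with $K=K(\rho)$, and each $F\subseteq\Lambda$ with $|F|=t$, the rules
\[
K\leftarrow B(\rho),\ F\setminus K,\ \naf\gap(F),\ C^{-K}.
\]
Here $C$ ranges over $D_{F,K}$ if $K\subseteq F$, and is the empty body otherwise. The body $C^{-K}$ results from $C$ by deleting the members of $K$ from its positive part.
\end{enumerate}
There are $N^{O(t)}$ rules, each of size $O(N)$. Since $Q$ is disjunction-free, membership in $\mathcal F$ is decidable in polynomial time. This gives the stated bounds.

\medskip\noindent\emph{Every $M\in\mathcal F$ is an answer set of $Q'$.}
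The set $M$ satisfies all constraints, and satisfies (Q3) and (Q4) by (i). If $\naf(\Lambda\setminus W)$ is true in $M$ for some $W\in\mathcal F$, then $M\subseteq W$, and so $M=W$ by Lemma~\ref{lem:basic}(c). Thus $M$ is a model of $Q'$.

Let $X\subsetneq M$. If $|M|<t$, a rule of (Q2) refutes $(X,M)$. If $|M\setminus X|>t$, a rule of (Q3) does, by (ii). In the remaining case, use (ii) to choose a chain with $K=M\setminus X$, and let $F$ consist of the first $t$ literals of $M$. If $K\subseteq F$, choose $C\in D_{F,K}$ true in $M$. Both $F\setminus K$ and the positive part of $C^{-K}$ are contained in $X$, and $\gap(F)$ is disjoint from $M$. The corresponding rule of (Q4) therefore refutes $(X,M)$.

\medskip\noindent\emph{Every answer set $M$ of $Q'$ is in $\mathcal F$.}
We have $M\subseteq\Lambda$, and $M$ is a model of $Q$ by (Q1). If $|M|<t$, then $M\in\mathcal F$ by (Q2). Assume $|M|\ge t$. Then only rules of (Q3) and (Q4) have bodies true in $M$. When such a rule refutes $(X,M)$, so does the first rule of its chain. Hence $M$ is an answer set of $Q$.

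Let $F_0$ consist of the first $t$ literals of $M$, and let $\emptyset\ne E\subseteq F_0$. Take a rule of $Q'$ refuting $(M\setminus E,M)$, and let $K$ be its head. By (i), $K\subseteq M$, and so $K\subseteq E$. In particular $|K|\le t$, so the rule belongs to (Q4), for some $F$ and $C$. As $F\setminus K\subseteq M$ and $K\subseteq M$, we have $F\subseteq M$. Together with $\gap(F)\cap M=\emptyset$, this yields $F=F_0$. Now $F_0\setminus K\subseteq M\setminus E$ gives $E\subseteq K$. Thus $K=E$ and $C\in D_{F_0,E}$. Since $C^{-K}$ is true in $M$ and $K\subseteq M$, also $C$ is true in $M$. As $E$ was arbitrary, $M$ passes all tests.
\end{proof}

\section{A Lower Bound for Causal Overriding}\label{sec:lower}

We now show that Theorem~\ref{th:hcf} does not extend to all programs, and that the number of atoms in Theorem~\ref{th:log} is optimal for polynomial-size $q$-translations, up to a constant factor.

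\begin{theorem}\label{th:lower}
For each $m\ge1$ there is a ground \DLPI{} program $\gp_m$, with two objects and of size $N=\Theta(m^8)$, such that for every $q\ge0$, every $q$-translation of $\gp_m$ has more than
\[
2^{-q-4}\exp\bigl(m/2^{q+3}\bigr)
\]
rules. In particular, $0$-translations have $2^{\Omega(N^{1/8})}$ rules. For fixed $\varepsilon>0$ and $q\le(\frac18-\varepsilon)\log_2N$, $q$-translations have $2^{\Omega(N^\varepsilon)}$ rules.
\end{theorem}

The difficulty is that a translation may use subsets of an answer set to carry out tests, as in Theorem~\ref{th:hcf}. To prevent this, $\gp_m$ has two kinds of answer sets. The rules needed for the second kind will refute most of the pairs that could serve as tests for the first kind.

\subsection{The Programs}

Let $w=4m$ and $[w]=\{1,\dots,w\}$. Let $p$ be a prime with $256w^2\le p\le512w^2$. Take disjoint \emph{groups} of atoms $G_1,\dots,G_w$, with union $V$. Each group consists of a \emph{low half} and a \emph{high half}, and the atoms of each half are labeled bijectively by $\mathbb F_p^2$. Two atoms of different groups, with labels $(x,y)$ and $(x',y')$, \emph{clash} if $y+y'=xx'$.

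A \emph{transversal} is a set $Z=\{z_1,\dots,z_w\}$ with $z_l\in G_l$. It is \emph{valid} if no two of its atoms clash. For $A\subseteq[w]$, put $Z_A=\{z_l:l\in A\}$. For $1\le j\le2m$, \emph{block} $j$ consists of the groups $G_{2j-1}$ and $G_{2j}$. The block is \emph{low} in $Z$ if $z_{2j-1}$ and $z_{2j}$ both lie in low halves. Let $\low_j$ be the conjunction of $\naf a$ over all atoms $a$ in the two high halves of block $j$.

The program $\gp_m$ uses further atoms $\ok$, $\sat$, and $c_a$ for $a\in V$. Its objects are $o_1$ and $o_2<o_1$, with the following rules.
\[
\begin{array}{lll}
o_1 & \ok! & \\
 & G_l\cup\{\sat\}\leftarrow\ ! & (l\in[w])\\
 & \sat\leftarrow a,b! & (a,b\text{ clash})\\
 & a\leftarrow\sat,\naf c_a!\qquad c_a\leftarrow\sat,\naf a!\quad & (a\in V)\\
 & \neg\ok\leftarrow\low_j,\naf\sat. & (1\le j\le m)\\[1ex]
o_2:o_1\quad & \ok\leftarrow\low_j! & (m<j\le2m)
\end{array}
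\]
There are $4p^3\binom w2=\Theta(m^8)$ clashing pairs. All other rules have total size $O(wp^2)=O(m^5)$.

\begin{lemma}\label{lem:sets}
\begin{enumerate}
\item[(a)] For a valid transversal $Z$, the set $Z\cup\{\ok\}$ is a causal answer set of $\gp_m$ iff no block $j\le m$ is low in $Z$ or some block $j>m$ is low in $Z$.
\item[(b)] If $S\subseteq V$ contains no valid transversal, then
$M_S=S\cup\{\ok,\sat\}\cup\{c_a:a\in V\setminus S\}$
is a causal answer set of $\gp_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $Z\cup\{\ok\}$ satisfies the strict rules. A proper subset lacks $\ok$ or some $z_l$, so its pair is refuted by the fact $\ok$ or by the disjunctive fact for $G_l$. The $j$th defeasible rule is violated iff block $j$ is low. In that case it is causally overridden iff some rule of $o_2$ has a true body.

(b) The set $M_S$ satisfies all rules. Let $X\subsetneq M_S$. If $\ok\notin X$, the fact $\ok$ refutes $(X,M_S)$. If $\sat\notin X$, then $X$ either misses a whole group or contains a clashing pair, and the corresponding strict rule refutes the pair. Otherwise $X$ contains $\sat$ and lacks some $a$ or $c_a$ of $M_S$. The rule deriving that atom from $\sat$ then refutes the pair.
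\end{proof}

\begin{lemma}\label{lem:clash}
Let $z$ be uniformly distributed in one half of a group, and let $K$ be a subset of one half of another group. Each atom of $K$ clashes with $z$ with probability $1/p$. If $|K|\ge256p$, the probability that none does is at most $2^{-8}$.
\end{lemma}

\begin{proof}
The labels clashing with a given label form a line in $\mathbb F_p^2$, and distinct labels give distinct lines. Two distinct lines share at most one point. The events that $z$ clashes with the various atoms of $K$ therefore have probability $1/p$ and nonpositive covariances. The number of clashes has mean $|K|/p$ and variance at most $|K|/p$. By Chebyshev's inequality, it is zero with probability at most $p/|K|$.
\end{proof}

\subsection{Typical Transversals}

Fix a $q$-translation $Q$ of $\gp_m$, with auxiliary set $T$ and with $s\ge1$ rules listed in some order. Put
\[
T'=T\cup\{\ok\},\qquad \kappa=2^{|T'|}=2^{q+1}.
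\]
Call a transversal $Z$ \emph{exceptional} if, for some $X\subsetneq Z$ and $E\subseteq T'$, the program $Q$ does not refute $(X\cup E,Z\cup T')$.

\begin{lemma}\label{lem:key}
Suppose that $s\le2^w$. Select a half $G_l^*$ of each group, and choose the atoms $z_l\in G_l^*$ uniformly and independently. Then $Z$ is exceptional with probability at most $\frac1{64}+\frac{3\kappa}w$.
\end{lemma}

\begin{proof}
Let $k=256p$. Call $Z$ \emph{regular} if the following holds for all $r\in Q$, $i\in[w]$ and $A\subseteq[w]\setminus\{i\}$ with $|A|\ge w/2$: if $\Body^-(r)\cap G_i^*$ has at least $k$ atoms, then one of them clashes with an atom of $Z_A$. By Lemma~\ref{lem:clash} and independence, this fails for a given triple $(r,i,A)$ with probability at most $2^{-4w}$. So $Z$ is not regular with probability at most $s\,w\,2^w\,2^{-4w}\le w2^{-2w}\le\frac1{64}$.

For each nonempty $U\subseteq[w]$, fix a set $A(U)$ with
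\[
[w]\setminus U\ \subseteq\ A(U)\ \subseteq\ [w],\qquad w-|A(U)|=\min(|U|,w/2).
\]
Suppose that $Z$ is regular and exceptional, with witnesses $X$ and $E$. Let $U=\{l:z_l\notin X\}$ and $A=A(U)$. For each $i\notin A$, define
\[
S_i=Z_A\ \cup\ \{a\in G_i: a\text{ clashes with an atom of }Z_A\}\ \cup\bigcup_{l\notin A\cup\{i\}}G_l .
\]
Any transversal inside $S_i$ includes $Z_A$ and an atom clashing with it. By Lemma~\ref{lem:sets}(b), $M_{S_i}\cup T$ is an answer set of $Q$. The set $X\cup E$ is a proper subset of it, since $X\subseteq Z_A$ and $\sat\notin X\cup E$. Let $r_i$ be the first rule of $Q$ that refutes $(X\cup E,M_{S_i}\cup T)$. Note that $r_i$ is determined by $i$, $U$, $E$ and $Z_A$ alone.

The set $\Body^-(r_i)$ is disjoint from $S_i\cup T'$, which contains all of $Z\cup T'$ except possibly $z_i$. As $r_i$ does not refute $(X\cup E,Z\cup T')$, we must have
\[
z_i\in\Body^-(r_i)\cap G_i^*.
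\]
No atom of this intersection clashes with an atom of $Z_A$, because none belongs to $S_i$. By regularity, the intersection has fewer than $k$ atoms.

Thus, once $U$, $E$ and $Z_A$ are given, there are fewer than $k$ possibilities for each $z_i$ with $i\notin A$, out of $p^2$. We have $k/p^2\le w^{-2}$. The probability that $Z$ is regular and exceptional is therefore at most
\[
\kappa\sum_{U\ne\emptyset}w^{-2\min(|U|,w/2)}
\ \le\ \kappa\Bigl((1+w^{-2})^w-1+(2/w)^w\Bigr)\ \le\ \frac{3\kappa}w,
\]
where the last step uses $w\ge4$.
\end{proof}

\subsection{Proof of the Lower Bound}

It remains to deal with pairs of the form $(Z\cup E,Z\cup T')$. A \emph{box} is a set of transversals of the form $C_1\times\dots\times C_w$, with $C_l\subseteq G_l$. For a fixed rule $r$ and a fixed $E\subseteq T'$, the transversals $Z$ such that $r$ refutes $(Z\cup E,Z\cup T')$ form a box, possibly empty. Indeed, the conditions on literals outside $V$ do not involve $Z$. The other conditions say, for each $l$, that
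\[
\Body^+(r)\cap G_l\subseteq\{z_l\}\qquad\text{and}\qquad z_l\notin\Head(r)\cup\Body^-(r).
\]
Hence $\mathcal U_E=\{Z: Q\text{ refutes }(Z\cup E,Z\cup T')\}$ is a union of at most $s$ boxes.

A block of a random transversal is \emph{balanced} if it is generated as follows: a fair coin selects one of its groups, which receives a uniform high atom, and the other group receives an independent uniform low atom. To \emph{lower} such a block means to replace its high atom by a fresh uniform low atom of the same group.

\begin{lemma}\label{lem:box}
Let $Z$ be a random transversal with independent blocks, and let $I$ be a set of $m$ blocks that are balanced. Obtain $Z'$ by lowering a block chosen uniformly from $I$, independently of $Z$. If $\mathcal U$ is a union of at most $s$ boxes and $0<\gamma<1$, then
\[
\Pr[Z\in\mathcal U,\ Z'\notin\mathcal U]\ \le\ \gamma+\frac2m\ln\frac s\gamma .
\]
\end{lemma}

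\begin{proof}
The boxes of probability less than $\gamma/s$ have total probability at most $\gamma$. Consider one of the other boxes, $C=C_1\times\dots\times C_w$. Let $\delta_l$ be the fraction of the low half of $G_l$ that lies outside $C_l$, and put $\Delta=\sum_{j\in I}(\delta_{2j-1}+\delta_{2j})$. In a balanced block each group receives the low atom with probability $1/2$. Therefore
\[
\frac\gamma s\ \le\ \Pr[Z\in C]\ \le\ \prod_{j\in I}\Bigl(1-\frac{\delta_{2j-1}+\delta_{2j}}2\Bigr)\ \le\ e^{-\Delta/2},
\]
and so $\Delta\le2\ln(s/\gamma)$. For each fixed value of $Z$ in $C$, the probability that $Z'\notin C$ is at most $\Delta/m$. The lemma follows by averaging over the values of $Z$ that lie in at least one such box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that the bound fails for $Q$, that is,
\[
\ln(8\kappa s)\le\frac m{4\kappa}.
\]
Then $s\le2^w$. Since $\ln(8\kappa s)\geq\ln16>2$, we also have $\kappa<m/8=w/32$.

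Generate a transversal $Z^0$ with all $2m$ blocks independent and balanced. Obtain $Z^1$ from $Z^0$ by lowering a uniformly chosen block $J\le m$. Obtain $Z^2$ from $Z^1$ by lowering a uniformly chosen block $J'>m$. Consider the following events.
\begin{enumerate}
\item[(1)] One of $Z^0,Z^1,Z^2$ is not valid.
\item[(2)] $Z^1$ is exceptional.
\item[(3)] $Z^0\in\mathcal U_E$ and $Z^1\notin\mathcal U_E$ for some $E\subsetneq T'$.
\item[(4)] $Z^1\in\mathcal U_{T'}$ and $Z^2\notin\mathcal U_{T'}$.
\end{enumerate}
Given the coins, $J$ and $J'$, the atoms within each of the three transversals are independent and uniform in fixed halves. By Lemma~\ref{lem:clash}, event (1) has probability at most $3\binom w2/p\le\frac3{512}$. By Lemma~\ref{lem:key}, event (2) has probability at most $\frac1{64}+\frac3{32}$. Apply Lemma~\ref{lem:box} with $\gamma=1/(8\kappa)$, once for each of the $\kappa-1$ sets $E$ in (3), and once, conditionally on $J$, for (4). These two events have total probability at most
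\[
\kappa\gamma+\frac{2\kappa}m\ln(8\kappa s)\le\frac18+\frac12 .
\]
The sum of all these bounds is less than $1$. Fix an outcome in which none of the four events occurs.

No block is low in $Z^0$, only block $J$ is low in $Z^1$, and blocks $J$ and $J'$ are low in $Z^2$. By Lemma~\ref{lem:sets}(a), the interpretations $Z^0\cup T'$ and $Z^2\cup T'$ are answer sets of $Q$, while $Z^1\cup T'$ is not.

As $Z^0\cup T'$ is an answer set, $Z^0\in\mathcal U_E$ for all $E\subsetneq T'$. Since (3) does not occur, the same holds for $Z^1$. Moreover, $Z^1$ is not exceptional. Hence $Q$ refutes $(Y,Z^1\cup T')$ for every $Y\subsetneq Z^1\cup T'$. By Lemma~\ref{lem:basic}(a), $Z^1\cup T'$ cannot be a model of $Q$, that is, $Z^1\in\mathcal U_{T'}$. Since (4) does not occur, $Z^2\in\mathcal U_{T'}$. So the answer set $Z^2\cup T'$ is not a model of $Q$, a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

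\subsection{Inheritance and Exceptions}

The language, its semantics and the problem of translating it are due to Buccafurri, Faber and Leone \cite{BFL}. Costantini et al.\ \cite{COPS} argue for a modification of the semantics on grounds of knowledge representation. Guarding a rule by the default negation of its complementary head goes back to Kowalski and Sadri \cite{KS}. Theorem~\ref{th:exact} applies their device to each head literal separately, and restores the unguarded rule on the instances that are not threatened.

\subsection{Updates of Logic Programs}\label{sec:updates}

Eiter et al.\ \cite{EFST} study sequences $(P_1,\dots,P_n)$ of propositional disjunction-free programs, and relate them to inheritance programs. Given an interpretation $M$, they call a rule of $P_i$ \emph{rejected} if it has a true body and some unrejected rule of a later program has a true body and the complementary head. By their Theorem~4, $M$ is an \emph{update answer set} iff it is an answer set of the unrejected rules. Their translation has a new atom for each rule and a copy of each atom for each $P_i$. Our results imply the following.

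\begin{corollary}
The update answer sets of a finite propositional update sequence of size $N$ are the answer sets of a plain disjunctive program of size $N^{O(\log N)}$ over the same atoms.
\end{corollary}

\begin{proof}
Regard the sequence as a \DLPI{} program with $P_n<\dots<P_1$, all rules other than constraints being defeasible. Suppose that $M$ satisfies all unrejected rules, or all rules not causally overridden. By Theorem~\ref{th:hcf}, it suffices to show that the rejected rules are then exactly the causally overridden ones.

Fix an atom $a$, and consider the rules with a true body and head $a$ or $\neg a$, if there are any. Those in the latest program containing such a rule are neither rejected nor overridden. They are thus satisfied, and have a common head $L\in M$. The rules under consideration with head $\overline L$ all lie in earlier programs, so they are both rejected and causally overridden. Consequently those with head $L$ are not rejected. They are not overridden either, since $\overline L\notin M$.
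\end{proof}

The closest earlier work on keeping the alphabet unchanged is by Slota and Leite \cite{SL}. They condense update sequences into nested programs, and into disjunctive programs with default negation in heads. Their condensed programs also behave correctly under further updates, a property we do not claim. Our target language has neither nested expressions nor default negation in heads. The direct way to avoid nesting is to multiply out the conditions under which a rule is not rejected, and this can take exponential size.

\subsection{Succinctness and Proof Techniques}

Lifschitz and Razborov \cite{LR} show, under a complexity assumption, that logic programs cannot be translated into propositional formulas of polynomial size without new atoms. Eiter et al.\ \cite{EFTW} study the elimination of disjunction. In both cases, a candidate model of the target can be checked in polynomial time. The target in Theorem~\ref{th:lower} is an unrestricted disjunctive program, for which this check is coNP-complete \cite{EG}, and the bound is unconditional.

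Using the minimality check as a universal quantifier is the saturation technique of Eiter and Gottlob \cite{EG}. It underlies Theorem~\ref{th:log} and the sets $M_S$. Hecher and Kiesel \cite{HK} saturate logarithmically many pointer atoms in order to reduce structural parameters, while keeping further auxiliary atoms for each rule and each atom. The chains in Theorem~\ref{th:hcf} are a form of unfolding \cite{BrD}. The counting in Lemma~\ref{lem:key} is in the spirit of the coding argument of Paturi, Pudl\'ak and Zane \cite{PPZ}. The passage from $Z^0$ to $Z^2$ resembles top-down lower bounds for depth-three circuits \cite{HJP}.

\section{Conclusion}\label{sec:conclusion}

Under the original semantics of \DLPI{}, inheritance can be compiled away without any new symbol, and at polynomial cost when arities are bounded. Requiring the overriding rule to have a true body makes the cost of doing so exponential in a power of the input size, already for ground programs with two objects. For ground programs, logarithmically many auxiliary atoms bring this cost back to a polynomial, and head-cycle-freeness brings it down to a quasi-polynomial.

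Three questions remain open. Theorem~\ref{th:lower} does not cover auxiliary atoms whose truth values vary between answer sets, and fewer than logarithmically many of those might suffice. We do not know whether the bound in Theorem~\ref{th:hcf} can be made polynomial. Finally, we do not know whether the exponential dependence on $\alpha$ in Theorem~\ref{th:exact} is necessary when no new predicates are allowed.

\end{document}
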